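\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\g}{\mathbf{g}}
\DeclareMathOperator{\cone}{cone}

\title{A Short Proof of Looseness of Inner Bounds at the Boundary of the Three-Variable Almost Entropic Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tiwari and Thakor showed that, in two faces of the Shannon region for three random variables, the inner bounds built from two-dimensional subfaces are loose. We prove both results by one short argument that evaluates no entropy numerically. The argument extends to every face of dimension at least three containing the ray of the XOR distribution, except for one type of face, where the inner bound is tight. We also shorten the proof of their first outer bound and give a counterexample to the second.
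\end{abstract}

\section{Introduction}
The \textit{entropy vector} of finitely valued random variables $Y_1,Y_2,Y_3$ is the list of their joint entropies,
$$\h=[h_1,h_2,h_3,h_{12},h_{13},h_{23},h_{123}]^\intercal .$$
Such vectors are called \textit{entropic}, and they make up the \textit{entropy region} $\Gamma_3^*$. The Shannon-type inequalities cut out a polyhedral cone $\Gamma_3\supseteq\Gamma_3^*$, the \textit{Shannon region}. This cone is the closure of $\Gamma_3^*$, but some of its boundary points are not entropic \cite{ZhaYeu97}.

The entropic points in faces of dimension at most two are known \cite{ZhaYeu97,Mat06,CheYeu12}, and adding them yields inner bounds for larger faces. Tiwari and Thakor \cite[Theorems 8 and 9]{TiwTha19} proved that these bounds are loose in a three-dimensional face and in a four-dimensional face. They choose a distribution for each face, check that it avoids the subfaces, and compute its entropies numerically. Thakor and Saleem \cite{ThaSal22} treated two more faces using distributions with 48 and 216 atoms. Liu and Chen \cite{LiuChe26} recently determined the entropic points in the three-dimensional face when its two independent variables have entropy at most one bit each. Their construction by the XOR of independent bits also implies \cite[Theorem 8]{TiwTha19}.

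We too start from the XOR of independent biased bits, a choice due to \cite{TiwTha19,LiuChe26}. The simplification is in the verification. Four strict linear inequalities define an open set that misses the inner bound, and one entropic point of this set proves looseness in \emph{every} face containing that point. So no numerical values, no inspection of subfaces and no second example are needed.

Section \ref{sec:prelim} fixes notation and recalls known results. Section \ref{sec:outer} treats the two outer bounds of \cite{TiwTha19}, the second of which is false as stated. The main proof is in Section \ref{sec:inner} and does not depend on Section \ref{sec:outer}. Section \ref{sec:other} applies it to other faces, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Logarithms are binary; another base only rescales all vectors and regions. The support of $Y_i$ is $\mathcal S_i$. The extreme rays of $\Gamma_3$ are spanned by eight \textit{generators} (see \cite{CheYeu12}):
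\begin{align*}
\e_1&=[1,0,0,1,1,0,1]^\intercal, & \e_{12}&=[1,1,0,1,1,1,1]^\intercal,\\
\e_2&=[0,1,0,1,0,1,1]^\intercal, & \e_{13}&=[1,0,1,1,1,1,1]^\intercal,\\
\e_3&=[0,0,1,0,1,1,1]^\intercal, & \e_{23}&=[0,1,1,1,1,1,1]^\intercal,\\
\e_{123}&=[1,1,1,1,1,1,1]^\intercal, & \e_{123'}&=[1,1,1,2,2,2,2]^\intercal.
\end{align*}
The last is the entropy vector of two independent fair bits and their XOR. The ray of $\e_a$ is called $R_a$ in \cite{TiwTha19}.

A \textit{representation} of $\h\in\Gamma_3$ is an expression $\h=\sum_a r_a\e_a$ with all $r_a\ge0$. It need not be unique. We regard information measures as linear functions of $\h$, whether or not $\h$ is entropic. Evaluating them on the generators gives, for every representation and $\{i,j,k\}=\{1,2,3\}$,
\begin{align}
H(Y_i|Y_j,Y_k)&=r_i,\label{eq:H}\\
I(Y_i;Y_j)&=r_{ij}+r_{123},\label{eq:I}\\
I(Y_i;Y_j|Y_k)&=r_{ij}+r_{123'}.\label{eq:C}
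\end{align}

A representation of a vector in a face uses only generators in that face. If it uses all of them with positive coefficients, the vector therefore belongs to no proper subface. That is, it lies \textit{strictly inside} the face, in its relative interior.

The following two theorems are the source of the inner bounds. The proof of looseness uses neither.

\begin{theorem}[Mat\'u\v{s} \cite{Mat06}]\label{thm:matus}
A vector in $\cone(\e_{ij},\e_{123'})$ is entropic exactly when
\begin{align}\label{eq:matus}
r_{ij}+r_{123'}\ge\log\lceil 2^{r_{123'}}\rceil .
\end{align}
\end{theorem}

\begin{theorem}[Chen and Yeung \cite{CheYeu12}]\label{thm:chen}
A vector in $\cone(\e_i,\e_{123'})$ is entropic exactly when $2^{r_{123'}}$ is an integer.
\end{theorem}

We need a standard case of the additivity of entropy vectors \cite{Yeu08}. It has been used before to reach relative interiors; see, e.g., \cite{MatCsi16}.

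\begin{proposition}\label{prop:add}
If $\h$ is entropic, $r\ge0$ and $\emptyset\ne\beta\subseteq\{1,2,3\}$, then $\h+r\e_\beta$ is entropic.
\end{proposition}
\begin{IEEEproof}
Take $W$ of entropy $r$, independent of $(Y_1,Y_2,Y_3)$, and replace $Y_i$ by $(Y_i,W)$ for each $i\in\beta$.
\end{IEEEproof}

\section{Main Results}
\subsection{Outer Bounds}\label{sec:outer}
The first outer bound follows by conditioning on a single value.

\begin{theorem}[{\cite[Theorem 6]{TiwTha19}}]
If the entropy vector of $(Y_1,Y_2,Y_3)$ lies in $\cone(\e_1,\e_{23},\e_{123'})$, then $Y_2$ and $Y_3$ have the same distribution, up to a bijection between their supports.
\end{theorem}
\begin{IEEEproof}
Fix $y_1\in\mathcal S_1$. Given $Y_1=y_1$, the variables $Y_2$ and $Y_3$ determine each other by \eqref{eq:H}, so their conditional distributions agree up to a bijection. Each of them is independent of $Y_1$ by \eqref{eq:I}, so these are also their unconditional distributions.
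\end{IEEEproof}

The second outer bound \cite[Theorem 7]{TiwTha19} asserts that
\begin{align}\label{eq:false}
\max_{y_1\in\mathcal S_1}p(y_1)\le\min_{y_3\in\mathcal S_3}p(y_3)
\end{align}
in the face $\cone(\e_1,\e_{12},\e_{123'})$. For a counterexample, let $A,B,C$ be independent bits, with $A,B$ fair and $\Pr\{C=1\}=1/8$. Put
$$Y_1=(A,B),\qquad Y_2=A\oplus C,\qquad Y_3=C .$$
With $t=H(C)\in(0,1)$, the entropy vector is
\begin{multline*}
[2,1,t,2+t,2+t,1+t,2+t]^\intercal\\
=\e_1+(1-t)\e_{12}+t\e_{123'} .
\end{multline*}
It lies strictly inside the face, yet \eqref{eq:false} would say $1/4\le1/8$. The step that fails in \cite{TiwTha19} is $p(y_1,y_2)\ge p(y_1)p(y_2)$.

A valid replacement is the following special case of \cite[Theorem 1]{HoEtAl12}; see also \cite{HoChaGra12}. It gives \eqref{eq:false} when $Y_3$ is uniform.

\begin{theorem}[Ho, Chan, Grant and Uduwerelle]\label{thm:ho}
If the entropy vector of $(Y_1,Y_2,Y_3)$ lies in $\cone(\e_1,\e_{12},\e_{123'})$, then $p(y_a)\le1/|\mathcal S_3|$ for $a=1,2$ and all $y_a\in\mathcal S_a$.
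\end{theorem}
\begin{IEEEproof}
By \eqref{eq:H} and \eqref{eq:I}, $Y_3=f(Y_1,Y_2)$ for some function $f$, and $Y_3$ is independent of each of $Y_1$ and $Y_2$. Fix $y_1$. For every $y_3\in\mathcal S_3$,
\begin{align*}
p(y_1)&=\Pr\{Y_1=y_1\mid Y_3=y_3\}\\
&\le\Pr\{f(y_1,Y_2)=y_3\mid Y_3=y_3\}\\
&=\Pr\{f(y_1,Y_2)=y_3\}.
\end{align*}
Summing over $y_3$ gives $|\mathcal S_3|\,p(y_1)\le1$. The same argument applies with $Y_1$ and $Y_2$ exchanged.
\end{IEEEproof}

\subsection{Looseness of Known Inner Bounds}\label{sec:inner}
Let $\Lambda$ be the set of vectors having a representation that satisfies \eqref{eq:matus} for at least one pair $ij$. It contains the entropic vectors of Theorem \ref{thm:chen}, and $\Lambda\subseteq\Gamma_3^*$ by Theorem \ref{thm:matus} and Proposition \ref{prop:add}. The two inner bounds of \cite{TiwTha19} are exactly $F\cap\Lambda$ and $G\cap\Lambda$, where
\begin{align*}
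F&=\cone(\e_{12},\e_{23},\e_{123'}),\\
G&=\cone(\e_{12},\e_{13},\e_{23},\e_{123},\e_{123'}).
\end{align*}
We call $\Lambda$ \textit{loose in} a face if some entropic vector lies strictly inside that face and outside the closure of $\Lambda$.

\begin{proposition}\label{prop:open}
The bound $\Lambda$ is loose in every face that contains an entropic vector $\g$ satisfying
\begin{equation}\label{eq:open}
\begin{aligned}
I(Y_1;Y_3)&<I(Y_1;Y_3|Y_2),\\
I(Y_i;Y_j|Y_k)&<1\quad\text{for all three pairs }ij.
\end{aligned}
\end{equation}
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:I} and \eqref{eq:C}, in any representation these conditions say that $r_{123'}>r_{123}$ and that $r_{ij}+r_{123'}<1$ for all pairs. Then $r_{123'}>0$, so the right side of \eqref{eq:matus} is at least $1$ and \eqref{eq:matus} fails for every pair. The open set defined by \eqref{eq:open} thus misses $\Lambda$, and hence its closure.

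Let $\mathbf u$ be the sum of the generators of the face other than $\e_{123'}$. For small $\varepsilon>0$, the vector $\g+\varepsilon\mathbf u$ remains in this open set, and it is entropic by Proposition \ref{prop:add}. Since $\g$ has $r_{123'}>0$, every generator of the face now has a positive coefficient. So the vector is strictly inside the face.
\end{IEEEproof}

\begin{theorem}[{\cite[Theorems 8 and 9]{TiwTha19}}]\label{thm:main}
The bound $\Lambda$ is loose in $F$ and in $G$.
\end{theorem}
\begin{IEEEproof}
Let $Y_1,Y_3$ be independent bits, each of entropy $t\in(0,1)$. Put $Y_2=Y_1\oplus Y_3$ and $s=H(Y_2)$. Then $s\ge H(Y_2|Y_3)=t$, and $s<2t$ because $Y_2$ does not determine $(Y_1,Y_3)$. Any two of the variables determine the third, so the entropy vector is
\begin{align}
\g&=[t,s,t,2t,2t,2t,2t]^\intercal\nonumber\\
&=(s-t)(\e_{12}+\e_{23})+(2t-s)\e_{123'}\in F\subset G.\label{eq:g}
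\end{align}
We have $I(Y_1;Y_3)=0<2t-s=I(Y_1;Y_3|Y_2)$. Every pair includes $Y_1$ or $Y_3$, so each $I(Y_i;Y_j|Y_k)$ is at most $t<1$. Proposition \ref{prop:open} applies to both faces.
\end{IEEEproof}

\begin{remark}
The examples in \cite{TiwTha19} are binary, although the theorems do not require this. Binary examples also need no numerical work. For $F$, the vector \eqref{eq:g} itself will do: the bias of $Y_1$ makes $Y_2$ depend on $Y_3$, so $s>t$. For $G$, take the uniform distribution on $\{100,010,001\}$. Its entropy vector is
$$\tfrac16(\e_{12}+\e_{13}+\e_{23})+(\log3-\tfrac32)\e_{123}+\tfrac12\e_{123'} .$$
From $8<9<16$ we get $0<r_{123}<r_{123'}$, and $r_{ij}+r_{123'}=2/3$ for all pairs. So this vector is strictly inside $G$ and satisfies \eqref{eq:open}.
\end{remark}

\subsection{The Remaining Faces}\label{sec:other}
A face without $\e_{123'}$ is contained in $\Lambda$, and the faces of dimension at most two with $\e_{123'}$ are covered by Theorems \ref{thm:matus} and \ref{thm:chen}. Two more examples, together with Theorem \ref{thm:ho}, decide looseness in all other faces. These include the two faces of \cite{ThaSal22}, both of which contain $\e_1$ and $\e_2$.

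\begin{theorem}\label{thm:all}
Let $\Phi$ be a face of $\Gamma_3$ of dimension at least three that contains $\e_{123'}$. If $\Phi=\cone(\e_1,\e_{12},\e_{123'})$ up to a permutation of the variables, then $\Phi\cap\Gamma_3^*=\Phi\cap\Lambda$. Otherwise $\Lambda$ is loose in $\Phi$.
\end{theorem}
\begin{IEEEproof}
The set $\Lambda$ is invariant under permutations of the variables. An entropic vector in $\cone(\e_1,\e_{12},\e_{123'})$ has $H(Y_3)=r_{123'}$, so Theorem \ref{thm:ho} gives
$$r_{12}+r_{123'}=H(Y_2)\ge\log|\mathcal S_3|\ge\log\lceil2^{r_{123'}}\rceil .$$
Together with $\Lambda\subseteq\Gamma_3^*$, this proves the first claim.

Now let $\Phi$ be any other face as in the statement. If $\e_{123}\in\Phi$, then $F\subseteq\Phi$, because $\e_{123}+\e_{123'}=\e_{12}+\e_{13}+\e_{23}$. If not, $\Phi$ has at least two generators of the forms $\e_i$ and $\e_{ij}$. Either two of these have the same form, or there is exactly one of each form and their index sets are disjoint. After a permutation, one of the following cases holds.

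\textit{Case 1: $\e_{12},\e_{23}\in\Phi$.} Use the vector \eqref{eq:g}.

\textit{Case 2: $\e_1,\e_2\in\Phi$.} Let $Y_1,Y_2$ be independent and uniform on $\{0,1,2\}$, and let $Y_3$ be the indicator of $Y_1=Y_2$. This is an instance of the partition code of \cite{HoEtAl12}. The variables are pairwise independent, and with $t=H(Y_3)\in(0,1)$ their entropy vector is
$$(\log3-t)(\e_1+\e_2)+t\e_{123'} .$$

\textit{Case 3: $\e_1,\e_{23}\in\Phi$.} Let $Y_1$ be uniform on $\{-1,1\}$. Independently, let $Y_2$ take the values $-1,0,1$ with probabilities $q/2,1-q,q/2$, where $q>0$ is so small that $t=H(Y_2)<1$. Note that $t\ge H(Y_2\mid Y_2^2)=q$. Put $Y_3=Y_1Y_2$. Then $Y_3$ is distributed as $Y_2$ and is independent of $Y_1$, and $H(Y_3|Y_2)=q$. The entropy vector is therefore
$$(1-q)\e_1+(t-q)\e_{23}+q\e_{123'} .$$

In each case the vector lies in $\Phi$, has $r_{123'}>0=r_{123}$, and has $r_{ij}+r_{123'}\le t<1$ for all pairs. So it satisfies \eqref{eq:open}, and Proposition \ref{prop:open} applies.
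\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
Both looseness theorems of \cite{TiwTha19} have the same cause. As soon as $r_{123'}>0$, the inner bound demands a full bit of conditional mutual information, while the XOR of biased bits has $r_{123'}>0$ with less. Theorem \ref{thm:all} identifies all faces in which this inner bound is loose. It does not determine the entropy regions in those faces; for $F$, part of that problem is solved in \cite{LiuChe26}.

\begin{thebibliography}{10}

\bibitem{ZhaYeu97}
Z.~Zhang and R.~W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, pp.~1982--1986, 1997.

\bibitem{Mat06}
F.~Mat\'u\v{s}, ``Piecewise linear conditional information inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~236--238, 2006.

\bibitem{CheYeu12}
Q.~Chen and R.~W. Yeung, ``Characterizing the entropy function region via extreme rays,'' in \emph{IEEE Inf. Theory Workshop}, pp.~272--276, 2012.

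\bibitem{TiwTha19}
H.~Tiwari and S.~Thakor, ``On characterization of entropic vectors at the boundary of almost entropic cones,'' in \emph{IEEE Inf. Theory Workshop}, 2019. Theorem numbers refer to arXiv:2005.10526.

\bibitem{ThaSal22}
S.~Thakor and D.~Saleem, ``A quasi-uniform approach to characterizing the boundary of the almost entropic region,'' arXiv:2206.02198.

\bibitem{LiuChe26}
S.~Liu and Q.~Chen, ``An entropy inequality for coordinatewise injective functions,'' arXiv:2612.43367.

\bibitem{Yeu08}
R.~W. Yeung, \emph{Information Theory and Network Coding}. Springer, 2008.

\bibitem{MatCsi16}
F.~Mat\'u\v{s} and L.~Csirmaz, ``Entropy region and convolution,'' arXiv:1310.5957.

\bibitem{HoEtAl12}
S.-W. Ho, T.~H. Chan, A.~Grant, and C.~Uduwerelle, ``Error free perfect secrecy systems,'' arXiv:1207.1860.

\bibitem{HoChaGra12}
S.-W. Ho, T.~H. Chan, and A.~Grant, ``Non-entropic inequalities from information constraints,'' in \emph{IEEE Int. Symp. Inf. Theory}, pp.~1256--1260, 2012.

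\end{thebibliography}
\end{document}
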